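\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{enumitem}
\usepackage[ruled]{algorithm2e}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Which polynomial ODE systems have\\ everywhere dissipative quadratizations?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Everywhere dissipative quadratizations}
\institute{}
\maketitle

\begin{abstract}
A polynomial ODE system can be lifted to a quadratic one by adding polynomial variables. Cai and Pogudin showed how to do this so that the Jacobian stays Hurwitz at the dissipative equilibria. We determine when the Jacobian can be made Hurwitz at \emph{every} point of the lifted space, that is, when the lifted system can satisfy the hypothesis of the Markus--Yamabe conjecture.

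Such a quadratization exists if and only if the system has at most one complex equilibrium and this equilibrium, if present, is dissipative. Such a lifting of unrestricted degree exists if and only if all real equilibria are dissipative, and then degree three suffices. In both cases the lifting is exact, and it can be chosen to preserve all attractors in a prescribed compact set. As a consequence, every equilibrium-free attractor of a polynomial system is, up to a constant rescaling of time, an attractor of a higher-dimensional quadratic system whose Jacobian has the single eigenvalue $-1$ at every point.
\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\section{Introduction}

One dynamical process can be described by many systems of ordinary differential equations (ODEs), and additional variables often give the equations a more convenient form. A classical instance is \emph{quadratization}: after adjoining finitely many polynomials as new variables, any polynomial system has a right-hand side of degree at most two~\cite{CPSW}. This is used in model reduction, reachability analysis, and the design of chemical reaction networks; see the survey~\cite{KP}.

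The lifted vector field is prescribed only on the graph of the new variables, so there is much freedom in its Jacobian. This paper determines how much stability, as measured by the eigenvalues of the Jacobian, this freedom can provide. For a toy example, take $x' = 1$ and set
\[
y_1 = x + 1,\quad y_2 = \tfrac{x^2}{2},\quad y_3 = \tfrac{x^2}{2} + x,\quad y_4 = 2 + x - \tfrac{x^3}{2},\quad y_5 = 3 + x + \tfrac{x^3}{2}.
\]
These functions satisfy the quadratic system
\begin{equation}\label{eq:toy}
\begin{aligned}
x' &= -x + y_1, & y_3' &= -y_3 + \tfrac{x^2}{2} + 2x + 1,\\
y_1' &= -y_1 + y_4 + xy_2,\qquad & y_4' &= -y_4 + y_5 - xy_3 - y_1y_2,\\
y_2' &= -y_2 + y_3, & y_5' &= -y_5 + y_1y_3 + 4.
\end{aligned}
\end{equation}
Every solution of $x' = 1$ is unbounded. Nevertheless, at every point of $\R^6$, all six eigenvalues of the Jacobian of~\eqref{eq:toy} equal $-1$ (Example~\ref{ex:toy}).

Recall that a matrix is \emph{Hurwitz} if its eigenvalues have negative real parts. Cai and Pogudin~\cite{CP} call a system \emph{dissipative} at an equilibrium if its Jacobian there is Hurwitz. They proved that every polynomial system has a quadratization that preserves this property at all dissipative equilibria. Cai and Zardini~\cite{CZ} used the same freedom to optimize Lyapunov certificates. The construction of~\cite{CP} controls the spectrum at finitely many points. We ask for a quadratization that is \emph{everywhere dissipative}, meaning that its Jacobian is Hurwitz on the whole lifted space.

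This condition has a long history. Markus and Yamabe~\cite{MY} conjectured that it forces an equilibrium to be globally asymptotically stable. The conjecture is true in the plane~\cite{Fessler,Glutsyuk,Gutierrez}. There are nonpolynomial counterexamples with a periodic orbit in dimension four~\cite{Barabanov,BL}, and polynomial ones with an unbounded orbit in dimension three~\cite{CEGHM}. Casta\~neda and Rebollo-Perdomo~\cite{CR} recently found polynomial ones with periodic orbits in dimension three. By a known reduction~\cite{BCW,vdE}, Alp\"oge's counterexample to the Jacobian conjecture (see~\cite{Gao,MengYang}) gives one with several equilibria. These works construct particular fields or families. Our question is different: which \emph{given} systems occur exactly inside an everywhere dissipative one, and in what degree?

We give a complete answer for liftings by polynomial variables (Theorem~\ref{thm:main}).
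\begin{itemize}
\item Degree two is possible if and only if the system has at most one \emph{complex} equilibrium, and this equilibrium, if present, is dissipative.
\item Some degree is possible if and only if all the \emph{real} equilibria are dissipative, and then degree three is enough.
\end{itemize}
Thus the only obstructions come from equilibria. Periodic, chaotic, and unbounded trajectories impose none. Moreover, whenever the lifting exists, it can be chosen so that all attractors in a prescribed compact set remain attractors. Preservation of limit cycles and attractors was proposed as a direction in~\cite{CP}, and our result shows that it is compatible with dissipativity at every point. If one rational variable is allowed, the construction applies to every polynomial system away from its equilibria. It then yields a quadratic system whose Jacobian has a single, constant, negative eigenvalue (Corollary~\ref{cor:universal}).

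The proof rests on two facts. A product of time derivatives can be fed into a quadratic system without affecting the eigenvalues of its Jacobian. Such products span the square of the ideal of equilibria. The problem can therefore be solved modulo this square, where it becomes algebraic.

Section~\ref{sec:prelim} fixes the definitions. Section~\ref{sec:theory} states and proves the main theorem. Section~\ref{sec:alg} turns the quadratic criterion into an algorithm, Section~\ref{sec:cases} treats examples, and Section~\ref{sec:concl} lists the questions that remain.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\section{Preliminaries}\label{sec:prelim}

We fix a system
\begin{equation}\label{eq:main}
x' = p(x), \qquad x = (x_1, \ldots, x_n), \quad p_1, \ldots, p_n \in R := \R[x].
\end{equation}
Its real and complex \emph{equilibria} are the zeros of $p$ in $\R^n$ and $\C^n$. We write $Jp$ for the Jacobian and $|p|^2 = \sum p_i^2$, and we put
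\[
D = \sum_i p_i \frac{\partial}{\partial x_i}, \qquad I = (p_1, \ldots, p_n) \subseteq R.
\]
Derivations, congruences, and ideal membership apply to vectors entrywise. Since $DR \subseteq I$, we have $D(I^2) \subseteq I^2$.

\begin{definition}[Lifting and quadratization]
A \emph{lifting} of~\eqref{eq:main} consists of a vector of polynomials $g = (x, \bar g(x)) \in R^k$ and a polynomial vector field $F$ on $\R^k$ such that $Dg = F(g)$. Its \emph{degree} is $\deg F$. A \emph{quadratization} is a lifting of degree at most two.
\end{definition}

Thus $g$ maps solutions to solutions without any change of time. As in~\cite{CP}, the field $F$ is part of the data, and the new variables $\bar g$ are arbitrary polynomials. They need not be monomials or be linearly independent.

\begin{definition}[Dissipativity]
A vector field $F$ on $\R^k$ is \emph{dissipative at} $u \in \R^k$ if $JF(u)$ is Hurwitz. It is \emph{everywhere dissipative} if this holds for all $u \in \R^k$. A lifting is everywhere dissipative if its vector field is.
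\end{definition}

To study trajectories near the graph of $\bar g$, write $u = (x, y)$ and $z = y - \bar g(x)$. The lifted system becomes
\begin{equation}\label{eq:normal}
x' = p(x) + O(|z|), \qquad z' = N(x) z + O(|z|^2).
\end{equation}
We call $N$ the \emph{normal matrix}. A change of coordinates conjugates the Jacobian at an equilibrium. Hence, at a real equilibrium $x^*$,
\begin{equation}\label{eq:spec}
\operatorname{spec} JF(g(x^*)) = \operatorname{spec} Jp(x^*) \cup \operatorname{spec} N(x^*).
\end{equation}

\begin{definition}[Attracting lifting]\label{def:attr}
Let $K \subset \R^n$ be compact. A matrix function $N$ is \emph{contracting over $K$} if there is a smooth symmetric positive definite matrix function $S$ such that $DS + SN + N^\top S$ is negative definite on $K$. Equivalently, $V = z^\top S(x) z$ has a negative definite derivative along $x' = p(x)$, $z' = N(x)z$ for $x \in K$. A lifting is \emph{attracting over $K$} if its normal matrix is contracting over $K$.
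\end{definition}

This property can be checked in any coordinates $(x, \tilde z)$ in which the graph is $\{\tilde z = 0\}$. Indeed, $\tilde z = A(x)z + O(|z|^2)$ with $A$ invertible, and $V$ is transported by $A$. Also, a block triangular matrix with contracting diagonal blocks is contracting. For two blocks, take $V_1 + \mu V_2$ with $\mu$ large, where the second block is the one that evolves independently of the first.

By an \emph{attractor} we mean a nonempty compact invariant set that is asymptotically stable. The following standard fact explains Definition~\ref{def:attr}.

\begin{lemma}\label{lem:attr}
Consider a smooth system~\eqref{eq:normal}, defined for $x$ near $K$, with $N$ contracting over $K$. If $\Lambda \subseteq K$ is an attractor of~\eqref{eq:main}, then $\Lambda \times \{0\}$ is an attractor of~\eqref{eq:normal}.
\end{lemma}

\begin{proof}
By the converse Lyapunov theorem~\cite{Wilson}, the basin of $\Lambda$ carries a smooth function $W \geqslant 0$ with compact sublevel sets such that $W^{-1}(0) = \Lambda$ and $DW < 0$ outside $\Lambda$. Choose $c > 0$ small and then $\rho > 0$ small. On the set $\{W \leqslant c,\ V \leqslant \rho\}$, the derivatives along~\eqref{eq:normal} satisfy $V' \leqslant -\kappa V$ for some $\kappa > 0$, and $W' < 0$ where $W = c$. Such sets are therefore forward invariant, and they form a basis of neighborhoods of $\Lambda \times \{0\}$. The $\omega$-limit set of a point in one of them is a compact invariant subset of $\{z = 0\}$. At a maximum of $W$ on this subset we have $DW = 0$, so the subset lies in $\Lambda \times \{0\}$. \qed
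\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\section{Existence of everywhere dissipative liftings}\label{sec:theory}

\begin{theorem}\label{thm:main}
Consider a polynomial system~\eqref{eq:main}.
\begin{enumerate}[label=\textup{(\alph*)}]
\item It has an everywhere dissipative quadratization if and only if it has at most one complex equilibrium and this equilibrium, if present, is dissipative. (A unique complex equilibrium is necessarily real.)
\item It has an everywhere dissipative lifting if and only if it is dissipative at all its real equilibria. In this case there is such a lifting of degree at most three.
\item For every compact $K \subset \R^n$, the liftings in \textup{(a)} and \textup{(b)} can be chosen to be attracting over $K$. In \textup{(a)}, the characteristic polynomial of the Jacobian can at the same time be made constant. If there are no complex equilibria, it can be made a power of $\sigma + \lambda$, for any sufficiently large $\lambda$.
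\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:universal}
Let~\eqref{eq:main} be any polynomial system, and let $K$ be a compact subset of $\Omega = \{x \in \R^n \mid p(x) \neq 0\}$. There exist $\lambda > 0$, a field $F$ of degree at most two on some $\R^k$, and an embedding $g = (x, \bar g) \colon \Omega \to \R^k$ with entries in $\R[x, 1/|p|^2]$ such that
\begin{itemize}
\item $Dg = F(g)$ on $\Omega$;
\item $-\lambda$ is the only eigenvalue of $JF$ at every point of $\R^k$;
\item $g$ maps every attractor contained in $K$ to an attractor of $F$.
\end{itemize}
\end{corollary}

Dividing $F$ by $\lambda$ rescales time and gives a quadratic field $-u + H(u)$ with $JH$ nilpotent. The rest of the section proves the two statements. The main technical notion is a lifting that is only required to be correct modulo $I^2$.

\begin{definition}[Model]
A \emph{model} of~\eqref{eq:main} consists of $g = (x, \bar g) \in R^k$ and an everywhere dissipative polynomial field $G$ on $\R^k$ such that
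\[
\phi := Dg - G(g) \in I^2.
\]
\end{definition}

We remove the defect $\phi$ by a feedback of the following form.

\begin{definition}[Corrected system]
Let $G$ be a polynomial field on $\R^k$ with coordinates $u = (x, y)$, let $\lambda > 0$, and put $\delta = \frac{d}{dt} + \lambda$. Let $s = (s_1, \ldots, s_n)$ be new indeterminates. A vector $\Psi \in \R[u, s]^k$ is \emph{admissible} if it lies in $(s_1, \ldots, s_n)^2$. The corresponding \emph{corrected system}, in the variables $u, a_0, \ldots, a_4 \in \R^k$, is
\begin{equation}\label{eq:corrected}
u' = G(u) + a_0, \qquad \delta a_j = a_{j + 1} \quad (0 \leqslant j \leqslant 3), \qquad \delta a_4 = \Psi(u, x').
\end{equation}
Here $x'$ stands for the first $n$ entries of $G(u) + a_0$.
\end{definition}

Proposition~\ref{prop:necessary} proves that the conditions of Theorem~\ref{thm:main} are necessary. Their sufficiency follows from three statements:
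\begin{itemize}
\item the conditions give a model of degree one or of degree at most three, respectively (Proposition~\ref{prop:model});
\item a suitably corrected model is an exact attracting lifting (Proposition~\ref{prop:correct});
\item after adding variables, the correction can be written in degree two and hidden from the spectrum of the Jacobian (Proposition~\ref{prop:hide}).
\end{itemize}

\subsection{Obstructions}

The second half of the next proof is the midpoint argument known from the quadratic case of the Jacobian conjecture~\cite{BCW}.

\begin{proposition}\label{prop:necessary}
Let $(g, F)$ be an everywhere dissipative lifting of~\eqref{eq:main}. Then every real equilibrium of~\eqref{eq:main} is dissipative. If $\deg F \leqslant 2$, there is at most one complex equilibrium.
\end{proposition}

\begin{proof}
The first claim follows from~\eqref{eq:spec}. Suppose there are two complex equilibria. Then there are either two real ones or two distinct complex conjugate ones. Since $F(g) = Dg \in I$, their images $u_1 \neq u_2$ under $g$ are zeros of $F$. In both cases $(u_1 + u_2)/2$ is real. If $\deg F \leqslant 2$, then
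\begin{equation}\label{eq:midpoint}
F(u_1) - F(u_2) = JF\Bigl(\frac{u_1 + u_2}{2}\Bigr)(u_1 - u_2).
\end{equation}
So $JF$ is singular at a real point, a contradiction. \qed
\end{proof}

\begin{remark}\label{rem:local}
The attraction in Theorem~\ref{thm:main}(c) is local, and in degree two it cannot be global in general. By~\eqref{eq:midpoint}, an everywhere dissipative quadratic field is injective. An injective polynomial map $\R^k \to \R^k$ is surjective~\cite{BBR}, so the field has an equilibrium. If~\eqref{eq:main} has none, this equilibrium lies off the graph of $\bar g$.
\end{remark}

\subsection{Construction of models}

The next lemma is a known type of consequence of a counterexample to the Jacobian conjecture~\cite{BCW,vdE}. We include the derivation. It is needed only for systems with at least two real equilibria.

\begin{lemma}\label{lem:two}
In some dimension there is an everywhere dissipative field $E$ of degree at most three with $E(0) = E(\beta) = 0$ for some real $\beta \neq 0$.
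\end{lemma}

\begin{proof}
Put $q = 1 + x_1x_2$. Alp\"oge's map
\[
\mathcal{A} = \begin{pmatrix}
q^3x_3 + x_2^2q(4 + 3x_1x_2)\\
x_2 + 3x_1q^2x_3 + 3x_1x_2^2(4 + 3x_1x_2)\\
2x_1 - 3x_1^2x_2 - x_1^3x_3
\end{pmatrix}
\]
has Jacobian determinant $-2$ and takes the same value at $(0, 0, -\frac14)$ and at $(1, -\frac32, \frac{13}{2})$; see~\cite[Theorem~3.3]{Gao} and~\cite[Section~5]{MengYang}.

We apply the reduction of Bass, Connell, and Wright~\cite{BCW}. Write a term of maximal degree, if this degree is at least four, as $\mu_1\mu_2$ with both factors of degree at least two. Add variables $t_1, t_2$ and components $t_1 + \mu_1$, $t_2 + \mu_2$, and subtract the product of these two components from the component containing the term. This preserves the determinant and the failure of injectivity, and it replaces the term by terms of lower degree. After finitely many steps and affine changes of coordinates, we obtain a real map $\mathcal{B}(u) = u + \mathcal{B}_2(u) + \mathcal{B}_3(u)$. Here $\mathcal{B}_i$ is homogeneous of degree $i$, $\det J\mathcal{B} = 1$, and $\mathcal{B}(u_0) = 0$ for some $u_0 \neq 0$. Set
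\[
E(u, v) = -\bigl(u + \mathcal{B}_2(u) + v,\; v - \mathcal{B}_3(u)\bigr), \qquad \beta = (u_0, \mathcal{B}_3(u_0)).
\]
Then $E(0) = E(\beta) = 0$. The matrix $M = -JE - \Id$ satisfies
\[
\det(\Id + tM) = \det(\Id + tJ\mathcal{B}_2 + t^2J\mathcal{B}_3) = \det J\mathcal{B}(tu) = 1
\]
for all $t$. Hence $M$ is nilpotent and all eigenvalues of $JE$ equal $-1$. \qed
\end{proof}

\begin{proposition}\label{prop:model}
If all real equilibria of~\eqref{eq:main} are dissipative, there is a model with $\deg G \leqslant 3$. If in addition there is at most one complex equilibrium, there is a model with $g = x$ and $G$ affine.
\end{proposition}

\begin{proof}
Every real equilibrium is a nondegenerate zero of $p$, hence an isolated point of the complex zero set. So there are finitely many of them. Denote them by $x^{(1)}, \ldots, x^{(\ell)}$ and their maximal ideals by $\mathfrak{m}_1, \ldots, \mathfrak{m}_\ell$. By nondegeneracy and Nakayama's lemma, $I$ and $\mathfrak{m}_j$ agree after localization at $\mathfrak{m}_j$. A primary decomposition thus gives
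\[
I = I_0 \cap \mathfrak{m}_1 \cap \cdots \cap \mathfrak{m}_\ell,
\]
where the ideals are pairwise comaximal and $I_0$ has no real zeros.

If there is at most one complex equilibrium, then $I_0$ has no complex zeros, so $I_0 = R$. For $I = R$ take $G = -x$. For $I = \mathfrak{m}_1$ take $G = Jp(x^{(1)})(x - x^{(1)})$. This proves the second claim.

In general, the Chinese remainder theorem gives
\[
R/I^2 = R_0 \times R_1 \times \cdots \times R_\ell, \qquad R_0 = R/I_0^2, \quad R_j = R/\mathfrak{m}_j^2 \;\; (j \geqslant 1).
\]
Let $\iota_0, \ldots, \iota_\ell$ be the corresponding idempotents. The derivation $D$ acts on $R/I^2$. It kills each $\iota_j$, because $(1 - 2\iota_j)D\iota_j = 0$ and $(1 - 2\iota_j)^2 = 1$. So it acts on each factor. We now list several vectors $h$ over $R/I^2$. Each comes with an everywhere dissipative field $G_h$ of degree at most three such that $Dh = G_h(h)$.

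\smallskip\noindent
(i) For $j \geqslant 1$, take $h = \iota_j(x - x^{(j)})$ and $G_h(u) = Jp(x^{(j)})u$.

\smallskip\noindent
(ii) If $\ell \geqslant 2$, take for each $j \geqslant 1$ also $h = \iota_j\beta$ and $G_h = E$ from Lemma~\ref{lem:two}. Then $E(h) = \iota_jE(\beta) + (1 - \iota_j)E(0) = 0 = Dh$.

\smallskip\noindent
(iii) Suppose $R_0 \neq 0$. Since $I_0^2$ has no real zeros, the real Nullstellensatz~\cite[Section~4.1]{BCR} shows that $-1$ is a sum of squares in $R_0$. Then so is $-(1 + \sum x_i^2)$. Hence there is a vector $t = (1, x_1, \ldots, x_n, \ldots)$ over $R_0$ with $\sum t_i^2 = 0$. Choose $r \geqslant 1$ such that each $Dt_i$ is represented by a polynomial in $x$ of degree at most $r$. Let $h = t^{\otimes r}$ be the vector of all ordered products of $r$ entries of $t$. Then
\[
\sum h_i^2 = \Bigl(\sum t_i^2\Bigr)^r = 0.
\]
The entries of $Dh + h$ are polynomials in $t$ of degree at most $2r$. Since $1$ is an entry of $t$, we can write $Dh + h = Q(h)$ with $Q$ a real homogeneous quadratic map. Choose $C$ such that $\|JQ(u)\| \leqslant C|u|$ for real $u$, and set
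\[
G_h(u) = -u + Q(u) - C^2|u|^2u.
\]
Then $Dh = G_h(h)$ in $R_0$. As $G_h(0) = 0$, this remains true in $R/I^2$ when $h$ is extended by zero. For real $u$ and $\xi \neq 0$,
\[
\xi^\top JG_h(u)\,\xi \leqslant (-1 + C|u| - C^2|u|^2)\,|\xi|^2 < 0,
\]
so $G_h$ is everywhere dissipative.

\smallskip
Let $\bar g$ consist of polynomial representatives of all these vectors, and let $\bar G$ be the direct product of the fields $G_h$. Consider the linear span of $1$ and the entries of $\bar g$ in $R/I^2$. By (iii), it contains $\iota_0$, $\iota_0x_i$, and $\iota_0p_i$. It contains every $\iota_j$: by (ii) if $\ell \geqslant 2$, and because $\iota_1 = 1 - \iota_0$ if $\ell = 1$. By (i), it then contains $R_j$ for all $j \geqslant 1$. Therefore $x + p \equiv A(\bar g) \pmod{I^2}$ for an affine map $A$. The field
\[
G(x, y) = \bigl(-x + A(y),\; \bar G(y)\bigr)
\]
has a block triangular Jacobian with Hurwitz diagonal blocks. Together with $g = (x, \bar g)$ it forms a model. \qed
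\end{proof}

\subsection{Correcting a model}

The first step of the next proof adapts the stabilizers of~\cite{CP} by giving them a gain that lies in $I^2$. The last step is a standard estimate for systems with two time scales~\cite[Chapter~11]{Khalil}.

\begin{proposition}\label{prop:correct}
Let $K \subset \R^n$ be compact.
\begin{enumerate}[label=\textup{(\alph*)}]
\item Let $(g, G)$ be a model. For every sufficiently large $\lambda$ there is an admissible $\Psi$ such that~\eqref{eq:corrected}, with the variables $u = g$ and $a_j = (D + \lambda)^j\phi$, is a lifting of~\eqref{eq:main} that is attracting over $K$.
\item If $I = R$, the same conclusion holds for the $\lambda$-dependent model $g = x$, $G = -\lambda x$.
\end{enumerate}
\end{proposition}

\begin{proof}
\emph{Step 1: a target field.} The field $G(u) + \phi(x)$ and the vector $g$ form a lifting. Let $N_0$ be its normal matrix. At a real equilibrium $x^*$ we have $J\phi(x^*) = 0$, since $\phi \in I^2$. By~\eqref{eq:spec}, both $Jp(x^*)$ and $N_0(x^*)$ are Hurwitz. In particular, $K$ contains finitely many equilibria.

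Using a partition of unity, choose a smooth positive definite $S$ such that $SN_0 + N_0^\top S$ is negative definite at these points. Since $DS$ vanishes there, $DS + SN_0 + N_0^\top S$ is negative definite in a neighborhood of them. On the rest of $K$, the function $|p|^2$ is bounded away from zero. So $N = N_0 - \kappa|p|^2\Id$ is contracting over $K$ for large $\kappa$. Fix such a $\kappa$, write $z = y - \bar g(x)$, and put
\[
\Phi(u) = \phi(x) - \kappa|p(x)|^2\,(0, z), \qquad P = G + \Phi.
\]
Then $(g, P)$ is a lifting with normal matrix $N$, and $\Phi \in I^2\R[u]$.

\smallskip
\emph{Step 2: coordinates.} Let $D_P$ be the derivation along $P$, and define
\[
\Phi_j = (1 + \lambda^{-1}D_P)^j\Phi \quad (0 \leqslant j \leqslant 5), \qquad \eta_j = \lambda^{-j}a_j - \Phi_j(u) \quad (0 \leqslant j \leqslant 4).
\]
Since $\lambda(\Phi_{j + 1} - \Phi_j) = (J\Phi_j)P$, system~\eqref{eq:corrected} becomes
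\begin{equation}\label{eq:eta}
u' = P(u) + \eta_0, \qquad \eta_j' = \lambda(\eta_{j + 1} - \eta_j) - J\Phi_j(u)\,\eta_0 \quad (0 \leqslant j \leqslant 4),
\end{equation}
where $\eta_5 := \lambda^{-5}\Psi(u, x') - \Phi_5(u)$ is a polynomial in $u$ and $\eta_0$. Write $\eta = (\eta_0, \ldots, \eta_4)$. We have $(D_P^j\Phi)(g) = D^j\phi$, so the graph in the statement is $\mathcal{M} = \{z = 0,\ \eta = 0\}$. On $\mathcal{M}$ we have $x' = p(x)$. We obtain a lifting as soon as $\eta_5$ vanishes on $\mathcal{M}$.

\smallskip
\emph{Step 3: the feedback.} Since $\Phi \in I^2\R[u]$, there is a vector $\Theta(u, s)$, homogeneous of degree two in $s$, with $\Theta(u, p(x)) = \Phi(u)$. The matrix $\Gamma_0(x) = \partial_s\Theta(g(x), p(x))$ vanishes at the equilibria. Choose $C_0 > \max_K|p|^2$. For an integer $r \geqslant 1$, define a polynomial $q$ by $1 - tq(t) = (1 - t/C_0)^r$, and put
\[
\Psi_0(u, s) = \Theta(u, s) - q(|p(x)|^2)\,|s|^2\,\Gamma_0(x)\,(s - p(x)).
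\]
This vector is admissible and satisfies $\Psi_0(u, p(x)) = \Phi(u)$. Moreover,
\[
\Gamma(x) := \partial_s\Psi_0(g(x), p(x)) = (1 - |p|^2/C_0)^r\,\Gamma_0(x).
\]
On $K$, the norm of $\Gamma$ decreases pointwise to zero as $r \to \infty$. By Dini's theorem, $\gamma := \max_K\|\Gamma\|$ tends to zero.

For $1 \leqslant j \leqslant 5$ we have $D^j\phi \in I^2$, so there is an admissible $\Psi_j(x, s)$ with $\Psi_j(x, p(x)) = D^j\phi$. Set $\Psi = \sum_{j = 0}^5\binom{5}{j}\lambda^{5 - j}\Psi_j$. Then
\begin{equation}\label{eq:eta5}
\eta_5 = \bigl[\Psi_0(u, x') - \Psi_0(u, p(x))\bigr] + \sum_{j = 1}^5\binom{5}{j}\lambda^{-j}\bigl[\Psi_j(x, x') - D_P^j\Phi(u)\bigr].
\end{equation}
Each bracket vanishes on $\mathcal{M}$. So we have a lifting for all $r$ and $\lambda$.

\smallskip
\emph{Step 4: attraction.} As polynomials in $(u, \eta_0)$, the brackets in~\eqref{eq:eta5} do not depend on $\lambda$, and only the first depends on $r$. The part of the first bracket that is linear in $(z, \eta_0)$ equals $\Gamma(x)$ times the linear part of $x' - p(x)$. Also, the matrices $J\Phi_j(g(x))$ are bounded for $x \in K$ and $\lambda \geqslant 1$. Hence the normal linearization of~\eqref{eq:eta} has the form
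\[
z' = N(x)z + Z(x)\eta_0, \qquad \eta' = \lambda T\eta + \lambda\,\Delta(x)\binom{z}{\eta}, \qquad \max_K\|\Delta\| \leqslant C_1(\gamma + \lambda^{-1}).
\]
Here $Z$ and $C_1$ do not depend on $r$ or $\lambda \geqslant 1$. The constant matrix $T$ is a nilpotent block shift minus the identity, so it is Hurwitz.

Let $U$ be a positive definite quadratic form with $\nabla U(\eta) \cdot T\eta = -|\eta|^2$. The derivative of $z^\top Sz + \mu\lambda^{-1}U(\eta)$ along the linearization is
\[
z^\top(DS + SN + N^\top S)z + 2z^\top SZ\eta_0 - \mu|\eta|^2 + \mu\,\nabla U(\eta) \cdot \Delta\binom{z}{\eta}.
\]
Fix $\mu$ so large that the sum of the first three terms is negative definite on $K$. For large $r$ and $\lambda$, the last term is too small to change this. This proves~(a).

\smallskip
\emph{Proof of \textup{(b)}.} Now $z$ is absent. Step 2 applies with $P = p$ and $\Phi = p + \lambda x$, and $J\Phi_j = \lambda\,\Id + O(1)$ on $K$ as $\lambda \to \infty$. Choose $h \in R^n$ with $h \cdot p = 1$, and set
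\[
\Psi = \lambda^5\chi(h(x) \cdot s)\,\Phi_5(x), \qquad \chi(t) = 3t^2 - 2t^3.
\]
This vector is admissible. Since $\chi(1) = 1$ and $\chi'(1) = 0$, we get
\[
\eta_5 = \bigl(\chi(1 + h \cdot \eta_0) - 1\bigr)\Phi_5 = O(|\eta_0|^2).
\]
So we have a lifting. By~\eqref{eq:eta}, its normal matrix is $\lambda\tilde T + O(1)$ on $K$, where $(\tilde T\eta)_j = \eta_{j + 1} - \eta_j - \eta_0$ with $\eta_5$ read as $0$.

An eigenvector of $\tilde T$ with eigenvalue $\tau - 1$ satisfies $\eta_j = (1 + \tau + \cdots + \tau^j)\eta_0$ for $j \leqslant 5$. Hence $1 + \tau + \cdots + \tau^5 = 0$, so $\operatorname{Re}\tau \leqslant \frac12$ and $\tilde T$ is Hurwitz. A constant Lyapunov form for $\tilde T$ shows that the normal matrix is contracting over $K$ for large $\lambda$. \qed
\end{proof}

\subsection{Hiding the correction}

The corrected system may have high degree, and it need not be everywhere dissipative. The next lemma resolves both problems. Its cancellation is of the kind found in known maps with nilpotent Jacobian and linearly independent components; see~\cite[Chapter~7]{vdE} and~\cite{deBondt}. What matters here is that the input $c$ is arbitrary, so the lemma can be used inside any feedback loop. Given a point and a complex tangent vector, we write $df$ for the derivative of $f$ at that point along that vector.

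\begin{lemma}[Hidden product]\label{lem:hidden}
Let $B$ be a vector-valued symmetric bilinear map. Suppose that a polynomial system contains the equations
\begin{equation}\label{eq:gadget}
\begin{aligned}
\delta b &= c, & \delta a &= w_1 + B(b, b),\\
\delta w_1 &= w_2 - 2B(b, c),\qquad & \delta w_2 &= B(c, c),
\end{aligned}
\end{equation}
where $a, b, w_1, w_2$ are vectors of state variables and $c$ is any polynomial function of the state. Then:
\begin{enumerate}[label=\textup{(\alph*)}]
\item along all solutions, $\delta^2a = w_2 - \lambda B(b, b)$ and $\delta^3a = B(b', b')$;
\item at every point, each eigenvector of the Jacobian with eigenvalue $\sigma \neq -\lambda$ satisfies
\[
da = 0, \qquad dw_1 = -2B(b, db), \qquad dw_2 = 2B(c, db).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
From $b' = c - \lambda b$ we get $\delta B(b, b) = 2B(b, c) - \lambda B(b, b)$. This gives the formula for $\delta^2a$, and then
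\[
\delta^3a = B(c, c) - 2\lambda B(b, c) + \lambda^2B(b, b) = B(b', b').
\]
For (b), put $\tau = \sigma + \lambda \neq 0$. The first equation gives $dc = \tau\,db$. The others give, in turn,
\begin{align*}
\tau\,dw_2 &= 2B(c, dc) = 2\tau B(c, db),\\
\tau\,dw_1 &= dw_2 - 2B(db, c) - 2B(b, dc) = -2\tau B(b, db),\\
\tau\,da &= dw_1 + 2B(b, db) = 0.
\end{align*}
Dividing by $\tau$ finishes the proof. \qed
\end{proof}

\begin{example}\label{ex:toy}
Up to an additive constant, system~\eqref{eq:toy} contains~\eqref{eq:gadget} with $\lambda = 1$, $b = (x, y_2)$, $c = (y_1, y_3)$, $B(b, b) = xy_2$, and $(a, w_1, w_2) = (y_1, y_4, y_5)$. An eigenvector with eigenvalue other than $-1$ would have $dy_1 = 0$. Then $dx$, $dy_3$, $dy_2$, $dy_4$, $dy_5$ would vanish in turn, which is impossible.
\end{example}

\begin{proposition}\label{prop:hide}
For every corrected system~\eqref{eq:corrected} there is a polynomial system $\Sigma$ of degree at most $\max(2, \deg G)$, whose first variables are $u$, with the following properties.
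\begin{enumerate}[label=\textup{(\alph*)}]
\item At every point, each eigenvalue of the Jacobian of $\Sigma$ is $-\lambda$, an eigenvalue of $JG(u)$, or an eigenvalue of $JG(u) - \lambda\,\Id$. If $G$ is affine, the first two options suffice.
\item There are polynomial coordinates $(u, a_0, \ldots, a_4, \eps)$, with polynomial inverse, in which $\Sigma$ restricts to~\eqref{eq:corrected} on $\{\eps = 0\}$ and satisfies $\eps' = M\eps$. Here $M$ is a block triangular polynomial matrix, and each diagonal block is $-\lambda\,\Id$ or $JG(u) - \lambda\,\Id$.
\end{enumerate}
\end{proposition}

\begin{proof}
By admissibility, each entry of $\Psi(u, x')$ is a sum of terms $h\,x_i'x_j'$ with $h \in \R[u, a_0]$. The Leibniz rule gives
\begin{equation}\label{eq:leibniz}
2h\,x_i'x_j' = (hx_i)'\,x_j' + (hx_j)'\,x_i' - h'\,(x_ix_j)',
\end{equation}
with derivatives taken along~\eqref{eq:corrected}. Collect the polynomials $x_i$, $x_ix_j$, $h$, $hx_i$ that occur into a vector $f(u, a_0)$. Then there is a symmetric bilinear map $B$ with constant coefficients such that
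\[
\Psi(u, x') = B(f', f').
\]
The vector $\delta f$ is a polynomial in $\omega := (u, a_0, a_1)$. Write it in multi-index notation as $\delta f = \sum_{|\alpha| \leqslant r}L_\alpha\omega^\alpha$.

The variables of $\Sigma$ are $u, a_0, a_1, a_2, w_1, w_2, v \in \R^k$, a vector $b$ of the same length as $f$, and scalars $m_\alpha$ for $2 \leqslant |\alpha| \leqslant r$. For $|\alpha| \leqslant 1$, the symbol $m_\alpha$ denotes $\omega^\alpha$. Define the affine functions
\[
\nu = (v,\; a_1 - \lambda a_0,\; a_2 - \lambda a_1), \qquad c = \sum_{|\alpha| \leqslant r}L_\alpha m_\alpha.
\]
Let $e_j$ be the unit multi-indices, and let $i(\alpha)$ be the first index $i$ with $\alpha_i > 0$. The system $\Sigma$ is
\begin{equation}\label{eq:sigma}
\begin{aligned}
u' &= G(u) + a_0, \qquad \delta a_0 = a_1, \qquad \delta a_1 = a_2,\\
\delta v &= JG(u)\,v + \lambda G(u) + a_1,\\
\delta m_\alpha &= \lambda\,\omega_{i(\alpha)}\,m_{\alpha - e_{i(\alpha)}} + \textstyle\sum_{j\colon \alpha_j > 0}\alpha_j\,\nu_j\,m_{\alpha - e_j},\\
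\delta b &= c, \qquad \delta a_2 = w_1 + B(b, b),\\
\delta w_1 &= w_2 - 2B(b, c), \qquad \delta w_2 = B(c, c).
\end{aligned}
\end{equation}
If $G$ is affine, we omit $v$ and its equation and use $G(u) + a_0$ in its place in $\nu$. The bound on the degree is immediate.

For (a), take an eigenvector with eigenvalue $\sigma \neq -\lambda$. Lemma~\ref{lem:hidden}(b) gives $da_2 = 0$, and then $da_1 = da_0 = 0$. If $du \neq 0$, the first equation shows that $\sigma$ is an eigenvalue of $JG(u)$. If $du = 0$, and $v$ is present with $dv \neq 0$, then $\sigma + \lambda$ is an eigenvalue of $JG(u)$. In the remaining case $d\omega = d\nu = 0$. Induction on $|\alpha|$ gives $dm_\alpha = 0$, so $dc = db = 0$. Lemma~\ref{lem:hidden}(b) then gives $dw_1 = dw_2 = 0$. The eigenvector is zero, so this case does not occur.

For (b), set $a_3 = w_1 + B(b, b)$ and $a_4 = w_2 - \lambda B(b, b)$. Let $\eps$ consist of
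\[
\eps_v = v - G(u) - a_0, \qquad \eps_\alpha = m_\alpha - \omega^\alpha, \qquad \eps_b = b - f(u, a_0),
\]
with $\eps_v$ omitted if $G$ is affine. This change of coordinates is triangular, so it has a polynomial inverse. From~\eqref{eq:sigma} we obtain
\[
\eps_v' = (JG(u) - \lambda\,\Id)\,\eps_v, \qquad \delta\eps_b = \sum_{2 \leqslant |\alpha| \leqslant r}L_\alpha\eps_\alpha.
\]
Since $\nu - \omega' = (\eps_v, 0, 0)$, each $\delta\eps_\alpha$ lies in the ideal generated by $\eps_v$ and the $\eps_{\tilde\alpha}$ with $|\tilde\alpha| < |\alpha|$. This gives the matrix $M$. Finally, Lemma~\ref{lem:hidden}(a) yields $\delta a_2 = a_3$, $\delta a_3 = a_4$, and $\delta a_4 = B(b', b')$. On the invariant set $\{\eps = 0\}$, the last expression equals $B(f', f') = \Psi(u, x')$. \qed
\end{proof}

\subsection{Proofs of the main results}

\begin{proof}[of Theorem~\ref{thm:main}]
Necessity is Proposition~\ref{prop:necessary}. For sufficiency, fix $K$ and take a model $(g, G)$ from Proposition~\ref{prop:model}. It is affine in case (a) and of degree at most three in case (b). Choose $\lambda > \max_K\|JG(g(x))\|$ large enough for Proposition~\ref{prop:correct}(a), and apply Proposition~\ref{prop:hide} to the resulting corrected system.

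The set $\{z = 0,\ \eta = 0,\ \eps = 0\}$ is the graph of a polynomial map in $x$. It is invariant under $\Sigma$ and carries the system~\eqref{eq:main}. Hence $\Sigma$ is a lifting of the required degree. It is everywhere dissipative by Proposition~\ref{prop:hide}(a).

Its normal matrix is block triangular. The $(z, \eta)$-block is contracting over $K$ by Proposition~\ref{prop:correct}. The remaining diagonal blocks are contracting, with $S = \Id$, by the choice of $\lambda$. So the lifting is attracting over $K$.

If $G$ is affine, the eigenvalues of the Jacobian lie in a fixed finite set. The characteristic polynomial then takes finitely many values, and it is constant by continuity. If there are no complex equilibria, then $I = R$, and we use Proposition~\ref{prop:correct}(b) instead. Then $JG = -\lambda\,\Id$, so $-\lambda$ is the only eigenvalue. All diagonal blocks of $M$ are $-\lambda\,\Id$, so this lifting is also attracting over $K$. \qed
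\end{proof}

\begin{proof}[of Corollary~\ref{cor:universal}]
For $\kappa > 0$, consider the polynomial system
\[
x' = p(x), \qquad \theta' = \kappa\,(1 - \theta|p|^2) - \theta^2D(|p|^2).
\]
It has no complex equilibria, because $p = 0$ implies $\theta' = \kappa$. The graph $\theta = 1/|p|^2$ over $\Omega$ is invariant. Its normal matrix is the scalar $-\kappa|p|^2 - 2D(|p|^2)/|p|^2$, which is negative on $K$ for large $\kappa$. By Lemma~\ref{lem:attr}, every attractor in $K$ lifts to an attractor of the extended system, contained in the compact part $\tilde K$ of the graph lying over $K$. Apply Theorem~\ref{thm:main}(c) to the extended system and $\tilde K$, use Lemma~\ref{lem:attr} again, and substitute $\theta = 1/|p|^2$ in the new variables. \qed
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\section{Algorithms}\label{sec:alg}

For systems with rational coefficients, both criteria are decidable. The condition in Theorem~\ref{thm:main}(b) is a first-order sentence over the reals. Algorithm~\ref{alg:main} decides the condition in Theorem~\ref{thm:main}(a) and constructs a quadratization. It neither minimizes the dimension nor enforces attraction over a compact set. For the latter, $\lambda$ and $\Psi$ must be chosen as in Proposition~\ref{prop:correct}.

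\begin{algorithm}[ht]
\caption{Computing an everywhere dissipative quadratization}\label{alg:main}
\begin{description}
\item[Input] a system $x' = p(x)$ with $p \in \mathbb{Q}[x]^n$.
\item[Output] an everywhere dissipative quadratization, or \textsc{None} if there is none.
\end{description}
\begin{enumerate}[label=\textbf{(Step~\arabic*)}, leftmargin=*, align=left]
\item Compute the reduced Gr\"obner basis of $I$, together with expressions of its elements in terms of $p_1, \ldots, p_n$.
\item If the basis is $\{1\}$, set $G = -x$. If it is $\{x_1 - x_1^*, \ldots, x_n - x_n^*\}$ and $Jp(x^*)$ passes the Routh--Hurwitz test, set $G = Jp(x^*)(x - x^*)$. Otherwise \textbf{return} \textsc{None}.
\item Put $\phi = p - G$. Using Step~1, write $(D + 1)^5\phi = \sum h_{ij}(x)\,p_ip_j$, and set $\Psi = \sum h_{ij}(x)\,s_is_j$.
\item With $\lambda = 1$, compute $f$ and $B$ from~\eqref{eq:leibniz}. \textbf{Return} system~\eqref{eq:sigma}, with the new variables determined by $a_j = (D + 1)^j\phi$ and $\eps = 0$.
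\end{enumerate}
\end{algorithm}

\begin{proposition}
Algorithm~\ref{alg:main} terminates and its output is correct.
\end{proposition}

\begin{proof}
By the proof of Proposition~\ref{prop:model}, the condition of Theorem~\ref{thm:main}(a) holds exactly when $I = R$ or $I$ is the maximal ideal of a dissipative equilibrium. Reduced Gr\"obner bases do not change under field extension, so Step~2 tests this condition. In both cases $(D + 1)^5\phi \in I^2$. Its Taylor expansion expresses it through products of two basis elements, which makes Step~3 effective. By the choice of $\Psi$, the polynomials $u = x$ and $a_j = (D + 1)^j\phi$ satisfy~\eqref{eq:corrected}. Proposition~\ref{prop:hide} then shows that the output is an everywhere dissipative quadratization. \qed
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\section{Case studies}\label{sec:cases}

\subsection{Degree two or degree three}

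The running example $x' = -x + x^3$ of~\cite{CP} has unstable equilibria $\pm 1$, so it has no everywhere dissipative lifting. The equation $x' = -x - x^3$ is itself everywhere dissipative and globally exponentially stable. Still, none of its quadratizations is everywhere dissipative, because of the equilibria $\pm i$.

The time-reversed Van der Pol system
\[
x_1' = -x_2, \qquad x_2' = x_1 + (x_1^2 - 1)x_2
\]
behaves in the opposite way. It has a periodic orbit, so it is not globally stable. But its only complex equilibrium is the dissipative origin, so it has an everywhere dissipative quadratization.

For a bistable example, take $x' = -\nabla W$ with the well-known polynomial
\[
W = (x_1^2 - 1)^2 + (x_1^2x_2 - x_1 - 1)^2.
\]
Its only critical points are the nondegenerate minima $(1, 2)$ and $(-1, 0)$. The least degree of an everywhere dissipative lifting is therefore exactly three.

\subsection{Limit cycles and strange attractors}

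Planar polynomial systems can have any finite number of stable limit cycles. By Corollary~\ref{cor:universal}, quadratic fields $-u + H(u)$ with $JH$ nilpotent can therefore have arbitrarily many stable limit cycles, in sufficiently high dimension.

They can also have hyperbolic strange attractors. Take a smooth field on some $\R^n$ with an equilibrium-free hyperbolic attractor, such as a suspended Smale--Williams solenoid. Approximate it by a polynomial field in the $C^1$ norm on a compact neighborhood of the attractor. By structural stability~\cite[Chapter~18]{KH}, the attractor persists up to orbit equivalence, and Corollary~\ref{cor:universal} applies to it.

\subsection{A periodic orbit in dimension four}

The general construction uses many variables, but the cancellation of Lemma~\ref{lem:hidden} also gives small examples. Define $c_0, \ldots, c_3$ by
\[
L_\mu(\sigma) = (\sigma^2 + \mu\sigma + 1)(\sigma + 1)^2 = \sigma^4 + c_3\sigma^3 + c_2\sigma^2 + c_1\sigma + c_0,
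\]
and consider
\begin{equation}\label{eq:four}
\begin{aligned}
u_1' &= u_2, & u_3' &= u_4 - 2u_1u_2 - c_1u_1,\\
u_2' &= u_3 + u_1^2 - c_3u_2 - c_2u_1,\qquad & u_4' &= u_2^2 - c_0u_1.
\end{aligned}
\end{equation}
Without the terms containing the $c_i$, this is a quadratic map with nilpotent Jacobian of the kind studied in~\cite{deBondt}. For an eigenvector with eigenvalue $\sigma$, the first three equations give
\begin{gather*}
du_2 = \sigma\,du_1, \qquad du_3 = (\sigma^2 + c_3\sigma + c_2 - 2u_1)\,du_1,\\
du_4 = (\sigma^3 + c_3\sigma^2 + c_2\sigma + c_1 + 2u_2)\,du_1.
\end{gather*}
The fourth then reads $L_\mu(\sigma) = 0$. So~\eqref{eq:four} is everywhere dissipative for $\mu > 0$. On the other hand, eliminating $u_2, u_3, u_4$ along solutions gives
\[
L_\mu\bigl(\tfrac{d}{dt}\bigr)u_1 = (u_1')^2.
\]

At $\mu = 0$, a simple pair of eigenvalues crosses the imaginary axis transversally at $\pm i$. The Hopf theorem~\cite[Chapter~VIII]{GS} gives a smooth family of periodic solutions, parametrized by the first Fourier coefficient $r > 0$ of $u_1$, with $\mu = O(r^2)$ and frequency $\omega = 1 + O(r^2)$. The second Fourier coefficient of $u_1$ is $-r^2/L_0(2i) + O(r^3)$, where $L_0(2i) = 9 - 12i$. Comparing the first harmonics, we obtain
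\[
(1 - \omega^2 + i\mu\omega)(1 + i\omega)^2 = -\frac{4r^2}{9 - 12i} + O(r^3).
\]
Dividing by $(1 + i\omega)^2 = 2i + O(r^2)$ and taking imaginary parts yields $\mu = \frac{2}{25}r^2 + O(r^3)$. Hence, for all small $\mu > 0$, the everywhere dissipative quadratic system~\eqref{eq:four} has a nonconstant periodic orbit.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\section{Conclusions}\label{sec:concl}

We determined which polynomial systems have an everywhere dissipative lifting of degree at most $d$, for every $d \geqslant 2$. The answer depends only on the equilibria: on the complex ones for $d = 2$, and on the real ones for $d \geqslant 3$. The liftings can preserve all attractors in a given compact set. For users of quadratization, this also marks a limit of eigenvalue tests. Even a constant Hurwitz spectrum on the whole lifted space does not exclude oscillations or chaos in the original model.

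Two questions remain open. The first is how small the dimension of such a lifting can be, since we made no attempt to optimize it. The second is whether, in degree three or higher, the graph of the new variables can also be made globally attracting for every forward complete system that satisfies the condition of Theorem~\ref{thm:main}(b). Remark~\ref{rem:local} shows that the analogous statement fails in degree two.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\end{document}
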